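# The Query Complexity of Wasserstein Contraction for Recursive Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a factor $\log\kappa$, how many gradient queries a recursive stochastic algorithm needs to halve the Wasserstein distance between any two of its runs. The objectives are smooth and strongly convex on $\mathbb R^d$, with condition number $\kappa$. Once $d$ exceeds a fixed power of $\kappa$, the answer lies between constant multiples of $\min\{\kappa,\sqrt\kappa\log d/\log\kappa\}$ and $\min\{\kappa,\sqrt\kappa\log d\}$. The lower bound holds for every adaptive randomized algorithm and every coupling. In high dimension, contraction therefore costs $\Theta(\kappa)$ queries, although halving the distance to the minimizer costs $O(\sqrt\kappa)$. The upper bound comes from a new random operator that contracts the squared Euclidean distance in expectation. Together, the bounds show how far the rates in the Wasserstein divergence framework of Gupta and Haskell can be improved.

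## 1. Introduction

A recursive stochastic algorithm (RSA) with constant stepsize is a Markov chain. Gupta and Haskell [9] analyze such chains by finding a divergence $V$ on the state space whose optimal transport cost $W_V$ contracts at each step.

Their examples fall into two groups. For SGD, SAGA, SVRG and HSAG, the divergence is comparable to the squared distance between states. The same holds for accelerated methods on quadratic objectives. For accelerated methods on nonlinear objectives, they use instead the discontinuous divergence
$$V(x,x')=\big(f(x)+f(x')-2\min f\big)\mathbf 1_{\{x\ne x'\}}.\tag{1.1}$$
Contraction in (1.1) shows that both runs approach the minimizer. It does not show that runs from nearby points stay close.

We ask whether a better algorithm, or a better coupling, could give an accelerated rate in a divergence of the first kind. The answer depends on the dimension. It can be done at the price of a factor $\log d$, and almost all of that price is necessary.

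### 1.1. Prior Work

Wasserstein contraction of a Markov kernel is positive coarse Ricci curvature in the sense of Ollivier [15]. It was applied to constant stepsize SGD in [8] and extended to divergences in [9]. Gradient descent halves the distance between any two runs in $O(\kappa)$ steps. The classical lower bound for optimization has order $\sqrt\kappa$ [12, 13].

Stronger obstructions are known for particular methods. Attia and Koren [3] show that Nesterov's method can amplify a perturbation of its starting point exponentially on convex objectives. Lower bounds are known for Hamiltonian Monte Carlo [6], for splittings of kinetic Langevin dynamics [4], and for samplers with heavy-ball structure [16]. Each concerns a fixed family of recursions. Work on reproducibility [1, 18] treats perturbations of a prescribed size, whereas contraction concerns all sizes at once.

### 1.2. Contributions

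1. We prove that contraction by a factor $1/2$ needs $\Omega(\min\{\kappa,\sqrt\kappa\log d/\log\kappa\})$ queries (Theorem 3.1). No continuity or linear span condition is imposed on the algorithm.
2. We turn any linearly convergent method into a contraction in expectation, at a cost logarithmic in $\kappa d$ (Theorem 3.2). This matches the lower bound up to $\log\kappa$.
3. We extend the lower bound to lifted state spaces and divergences (Corollary 3.4), and apply it to finite sums and Langevin chains (Section 4).

The closest lower bounds for unrestricted algorithms concern accurate sampling. Chewi et al. [7] obtain $\sqrt\kappa\log d$ from Gaussian targets. Quadratics cannot give our result, since they can be contracted with $O(\sqrt\kappa)$ queries in any dimension. Zhou and Suzuki [19] prove a sampling lower bound of $\exp(\Omega(\log^{1/3}d))$. Like ours, their construction has layers whose randomness is renewed by motion in other layers. Our theorem assumes no accuracy with respect to a Gibbs law.

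We use several standard devices: chains of affine functions [12], random rotations [17], a soft projection [5], and a smoothed maximum [14]. The upper bound adapts random partitions of unity from Lipschitz extension [11]. Random rounding is used for a related purpose in [10].

### 1.3. Outline of the Paper

Section 2 sets up the model and Section 3 states the results. Section 4 gives examples. Section 5 constructs the hard objective and proves both theorems. Section 6 lists what remains open.

### 1.4. Notation

Norms are Euclidean or operator norms unless marked, and $[n]=\{1,\dots,n\}$. The constants $c,C,C_0,C_1,C_2$, and those implicit in $O(\cdot)$, are positive and absolute. We put
$$\Gamma(d,\kappa)=\min\Big\{\kappa,\ \frac{\sqrt\kappa\,\log d}{\log\kappa}\Big\}.$$

## 2. Problem Formulation

### 2.1. Preliminaries

Let $\mathcal F_{d,\kappa}$ be the class of $1$-strongly convex functions on $\mathbb R^d$ with $\kappa$-Lipschitz gradient. The minimizer of $f$ is $x_f^*$, or simply $x^*$. For a cost $V\ge0$, the Wasserstein divergence $W_V$ of two laws is the infimum of $\mathbb E\,V(s,s')$ over their couplings. The cost $\|x-x'\|$ gives the distance $W_1$.

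### 2.2. First-order random operators

**Definition 2.1.** A *first-order operator of cost $K$* is a measurable randomized algorithm that receives $x\in\mathbb R^d$, makes adaptive queries to $(f,\nabla f)$, and returns $\hat T_f(x)\in\mathbb R^d$. For every $f\in\mathcal F_{d,\kappa}$ and every $x$, its expected number of queries is at most $K$. The law of $\hat T_f(x)$ is $\mathfrak Q_f(x,\cdot)$.

The operator may depend on $d$ and $\kappa$. It may represent one step, an epoch of random length, or an entire run.

**Assumption 2.2.**

(i) (Contraction) There is $\alpha\in[0,1)$ such that, for all $f\in\mathcal F_{d,\kappa}$ and all $x,x'$,
$$W_1\big(\mathfrak Q_f(x,\cdot),\mathfrak Q_f(x',\cdot)\big)\le\alpha\|x-x'\|.$$

(ii) (Concentration) $B:=\sup_{f\in\mathcal F_{d,\kappa}}\mathbb E\|\hat T_f(x_f^*)-x_f^*\|<\infty$.

Part (ii) excludes constant maps. The number $B$ may depend arbitrarily on $d$ and $\kappa$, and it is zero for variance reduced methods. The two parts imply
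$$\mathbb E\|\hat T_f(x)-x^*\|\le\alpha\|x-x^*\|+B.\tag{2.1}$$

## 3. Main Results

### 3.1. The lower bound

**Theorem 3.1.** [Proof in Subsection 5.4.1] Let $\kappa\ge C$ and $d\ge\kappa^C$. Every first-order operator of cost $K$ that satisfies Assumption 2.2 has
$$K\ge c\,(1-\alpha)\,\Gamma(d,\kappa).$$

### 3.2. An accelerated contraction

The next operator contracts when both runs use the same random choices. It therefore meets the sufficient condition of [9, Section 2.3] with $V(x,x')=\|x-x'\|^2$.

**Theorem 3.2.** [Proof in Subsection 5.4.2] Let $\varepsilon>0$. Suppose a random operator $\hat A$ satisfies $\mathbb E\|\hat A_f(z)-x^*\|^2\le\varepsilon^2\|z-x^*\|^2$ for all $f\in\mathcal F_{d,\kappa}$ and all $z$. There is an operator $\hat T$, using one gradient and five calls to $\hat A$, such that $\hat T_f(x^*)=x^*$ and
$$\mathbb E\|\hat T_f(x)-\hat T_f(x')\|^2\le C\kappa^2d^5\varepsilon^2\,\|x-x'\|^2\qquad\text{for all }f,x,x'.$$

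**Corollary 3.3.** Let $K^*$ be the infimum of the costs of operators satisfying Assumption 2.2 with $\alpha=1/2$. For $\kappa\ge C$ and $d\ge\kappa^C$,
$$c\,\Gamma(d,\kappa)\le K^*\le C\min\{\kappa,\sqrt\kappa\log d\}.$$
In particular, $K^*=\Theta(\kappa)$ when $\log d\ge\sqrt\kappa\log\kappa$.

**Proof.** The lower bound is Theorem 3.1. The map $x\mapsto x-\nabla f(x)/\kappa$ is $(1-1/\kappa)$-Lipschitz, which gives $O(\kappa)$. Nesterov's method supplies $\hat A$ with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ queries [13]. Theorem 3.2 then gives $O(\sqrt\kappa\log d)$. ∎

### 3.3. Contraction in Wasserstein divergence

Consider an RSA on a lifted space $\mathcal S$, with measurable maps $\iota:\mathbb R^d\to\mathcal S$ and $\Pi:\mathcal S\to\mathbb R^d$ such that $\Pi\iota=\mathrm{id}$. Its steps may vary with time. Each has cost at most $K$ and fixes $\iota(x_f^*)$. Let $\mu_k^x$ be the law after $k$ steps from $\iota(x)$.

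**Corollary 3.4.** Let $\kappa,d$ be as in Theorem 3.1, $\Lambda\ge1$ and $\alpha\in[0,1)$. Suppose each $f\in\mathcal F_{d,\kappa}$ has a divergence $V$ such that, for all $s,s',x,x',k$,
$$\|\Pi s-\Pi s'\|^2\le V(s,s'),\qquad V(\iota x,\iota x')\le\Lambda\|x-x'\|^2,\tag{3.1}$$
and $W_V(\mu_k^x,\mu_k^{x'})\le\alpha^kV(\iota x,\iota x')$. Then
$$\frac K{1-\alpha}\ge\frac{c\,\Gamma(d,\kappa)}{\log(4\Lambda)}.$$

**Proof.** Run $k=\lceil\log(4\Lambda)/(1-\alpha)\rceil$ steps and apply $\Pi$. By (3.1) and Jensen's inequality, this operator satisfies Assumption 2.2 with coefficient $1/2$ and $B=0$. Its cost is $kK$, so Theorem 3.1 applies. ∎

## 4. Examples in Optimization and Sampling

### 4.1. The quadratic case

On a quadratic objective, the Chebyshev iteration is an affine map. After $O(\sqrt\kappa)$ steps its linear part has norm at most $1/2$, in every dimension. Theorem 3.1 shows that this has no dimension-free extension to $\mathcal F_{d,\kappa}$.

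### 4.2. The nonlinear case

Let $f$ be the average of $N$ functions in $\mathcal F_{d,\kappa}$, and count component queries. The lower bounds apply because the components may all be equal.

The nonlinear examples SGD and SAGA in [9] have contraction coefficients at least $1-\kappa^{-2}$. Take for $\hat A$ the Katyusha method, which reaches the accuracy in Theorem 3.2 with $O((N+\sqrt{N\kappa})\log(\kappa/\varepsilon))$ queries [2]. The resulting RSA fixes $x^*$ and halves $\|x-x'\|^2$ in expectation at cost
$$O\big((N+\sqrt{N\kappa})\log(\kappa d)\big).$$

In contrast, a dimension-free guarantee under (3.1) with $\Lambda\le\kappa^{O(1)}$ must have $K/(1-\alpha)=\Omega(\kappa/\log\kappa)$. For $N\le\kappa^{1-\delta}$ with fixed $\delta>0$, this exceeds the accelerated cost by a power of $\kappa$. A dimension-free accelerated rate must therefore give up (3.1), as the divergence (1.1) does.

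### 4.3. Langevin chains

Suppose Assumption 2.2(i) holds and each $\mathfrak Q_f$ has an invariant law $\vartheta_f$ with $\sup_f\int\|x-x_f^*\|\,d\vartheta_f=B'<\infty$. The triangle inequality gives $B\le2B'$. Hence the uniform coarse Ricci curvature $1-\alpha$ is at most $CK/\Gamma(d,\kappa)$.

This allows any bounded bias, so it covers unadjusted chains. In high dimension the bound is $O(1/\kappa)$ per query. The unadjusted Langevin algorithm with stepsize $1/\kappa$ attains that order.

## 5. Properties of the Hard Objective

The objective has $2M$ *levels* at geometrically decreasing scales. Each contains a chain of $n\asymp\sqrt\kappa$ links that must be discovered in order. Two starting points can differ at any one of many scales, so a contraction must complete many chains.

Three further ingredients are needed.

- **Gates** prevent simultaneous progress. Motion at one level changes a random clock, which raises an unknown gate at every finer level.
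- **Copies** of each coordinate let the clock read a level without its gradient revealing the minimizer.
- **Pairs** of levels prevent the algorithm from contracting by shrinking or discarding its input.

### 5.1. Construction

Let $n$ exceed a sufficiently large absolute constant, and let $1\le M\le n$. Set
$$H=\lfloor nM/100\rfloor,\quad G=n^5,\quad S=n^{20},\quad R=n^2,\quad r=n^{-2},$$
$$\nu=r/(10S),\quad \mu=10^{-3},\quad\gamma=\mu/n,\quad\theta=n^{-C_1}.$$
The constant $C_1$ is chosen in Lemma 5.1.

**Smoothed maximum.** Define $\operatorname{smax}_\epsilon(t)=\max_\lambda\{\langle\lambda,t\rangle-\frac\epsilon2\|\lambda\|^2\}$, where $\lambda$ ranges over probability vectors. This function is convex and nondecreasing, commutes with adding constants, and lies in $[\max t-\epsilon/2,\max t]$. Its gradient is the optimal $\lambda$ and is $1/\epsilon$-Lipschitz. The optimality conditions show that $\lambda_i>0$ implies $t_i>\max t-\epsilon$.

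**One level.** Let $I$ be the disjoint union of $\{0\}$, the *links* $[n]$, and the *gates* $\mathbb Z/G\mathbb Z$. Put $m=|I|$ and $\mathcal E=\mathbb R^{I\times[S]}$.

For $w\in\mathcal E$, the *reading* of copy $\ell$ of index $i$ is $\sqrt S\,w_{i\ell}$. The mean reading is $\bar w_i=\langle e_i,w\rangle$, where $e_i$ has entries $S^{-1/2}$ at the coordinates $(i,\ell)$ and zero elsewhere. The $e_i$ are orthonormal. Write $e=e_0$.

Let $\sigma_i=100\sqrt n$ for links and $\sigma_i=100n$ for gates. For $i\ne0$ put
$$a_i=2e+\sigma_ie_i,\qquad q_i=\langle a_i,w\rangle-2=2(\bar w_0-1)+\sigma_i\bar w_i.$$
For $h\in\mathbb R^G$ and $z\in\mathbb R$ define
$$\begin{aligned}
L^\pm&=\operatorname{smax}_\gamma(\pm q_i-3\gamma i:\ i\text{ a link}),\\
E^\pm&=\operatorname{smax}_\mu(\pm q_g+h_g:\ g\text{ a gate}),\\
J&=\operatorname{smax}_\mu(w_{i\ell}-1,\ -w_{i\ell}-1:\ i\in I,\ \ell\in[S]),\\
\Phi(w,h,z)&=\operatorname{smax}_\mu\big(L^+,L^-,E^+,E^-,J,\ \bar w_0-2,\ 1.3-\bar w_0+z\big).
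\end{aligned}$$
The affine functions appearing here are the *pieces*. The last one is the *exit piece*. The gradient of $\Phi$ is a convex combination of their gradients, and a piece is *active* if its weight is positive.

Let $U$ be the largest value of a piece. Every active piece has value greater than $U-3\mu$. An active link piece is also within $\gamma$ of the largest link piece of the same sign.

We will evaluate $\Phi$ only where $\|h\|_\infty\le0.02$ and $|z|\le\mu$. There,
$$U\ge-0.02,\quad |q_i|\le U+0.02,\quad\|w\|_\infty\le U+1,\quad|\bar w_i|\le U+2.\tag{5.1}$$
If also $\|w-e\|\le\nu$, only the exit piece is active, so $\nabla_w\Phi=-e$ and $\nabla_h\Phi=0$.

**Clocks.** The *walls* of copy $\ell\in[S]$ are the numbers $r(k+\ell/(S+1))$ with $k\in\mathbb Z$. A number is *critical for $\ell$* if it is within $\nu$ of one of them. Walls of different copies are more than $4\nu$ apart, and all walls are more than $4\nu$ from the integers.

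The walls of copy $\ell$ cut $\mathbb R^{1+m}$ into cubical cells. For each $j\in[2M]$ and $\ell\in[S]$, give these cells independent labels, uniform on $[0,G)$. Convolve the resulting step function with a product mollifier of half-width $\nu$, and call the result $\chi_{j\ell}$. Its derivative in a noncritical coordinate is zero. If no coordinate is critical, its value is the label of the cell.

Given $w^1,\dots,w^{2M}\in\mathcal E$, define the clocks
$$\tau_1=0,\qquad\tau_{j+1}=\sum_{\ell=1}^S\chi_{j\ell}\big(\tau_j,(\sqrt S\,w^j_{i\ell})_{i\in I}\big).$$
Let $\operatorname{dist}_G$ denote distance modulo $G$. Using translates of one smooth bump, choose $h(\tau)\in[-0.02,0.02]^G$ with
$$h_g(\tau)=0.02\ \text{ if }\operatorname{dist}_G(\tau,g)\le\tfrac12,\qquad h_g(\tau)=-0.02\ \text{ if }\operatorname{dist}_G(\tau,g)\ge1.$$

**The objective.** Pair $p\in[M]$ consists of levels $p$ and $p'=p+M$. For $v\in\mathcal E^{2M}$ put
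$$w^p=\theta^{-p}v^p,\qquad w^{p'}=e-\theta^{-p'}v^{p'},\qquad z_p=\theta^{2M}\big(\Phi(w^{p'},h(\tau_{p'}),0)+\bar w_0^{p'}\big),$$
$$\Psi(v)=\sum_{p=1}^M\theta^{2p}\,\Phi\big(w^p,h(\tau_p),z_p\big).$$
Let $\lambda$ be the weight of the exit piece at level $p$. With the clocks held fixed, the component of $\nabla\Psi$ in pair $p$ is
$$\Big(\theta^p\nabla_w\Phi(w^p,\cdot),\ -\lambda\theta^{p'}\big(\nabla_w\Phi(w^{p'},\cdot)+e\big)\Big).\tag{5.2}$$
Differentiating the clocks adds a vector supported on coordinates whose readings are critical.

Split $\mathbb R^d$ into $M$ blocks of dimension $D=\lfloor d/M\rfloor\ge2mS$ and a remainder. A superscript $[p]$ denotes the component in block or pair $p$. Regard $\mathcal E^2$ as a subspace of $\mathbb R^D$, with orthogonal projection $\mathsf P$.

Fix a smooth radial map $\pi$ that is the identity on the unit ball and satisfies $\|\pi\|\le2$, $\|\mathrm D\pi\|\le1$ and $\|\mathrm D^2\pi\|=O(1)$. Put $\pi_p(x)=R\theta^p\pi(x/(R\theta^p))$ and
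$$v(x)^{[p]}=\mathsf P\pi_p(x^{[p]}),\qquad F(x)=\tfrac12\|x\|^2+\Psi(v(x)).$$
Define points $Z$ and $X$, both zero on the remainder, by
$$Z^{[p]}=(\theta^pe,0),\qquad X^{[p]}=(\theta^pe,\theta^{p'}e).$$
Let $X_p$ be $X$ with block $p$ replaced by $Z^{[p]}$. Then $\|X-X_p\|=\theta^{p'}$.

**Lemma 5.1.** For suitable $C_0,C_1$ and every choice of labels, $2F\in\mathcal F_{d,C_0n^2}$ and its minimizer is $Z$. Moreover, $|z_p|\le\mu$ at every point $v(x)$.

**Proof.** Hessian bounds are meant in the distributional sense. The chain rule below is justified by mollifying the outer function.

After subtracting the affine term $\pm2(\bar w_0-1)$, we see that $L^\pm$ has Hessian at most $10^4n/\gamma=O(n^2)$. Similarly, $E^\pm$ and $J$ have Hessian $O(n^2)$. All seven arguments of the outer maximum are $O(n)$-Lipschitz. Thus $\Phi$ is convex and $O(n)$-Lipschitz, with Hessian $O(n^2)$.

First treat $\eta_j=\theta^jh(\tau_j)$ as independent variables. Since $0\le\partial_z\Phi\le1$, the function $\Psi$ is convex in $(v,\eta)$, and its Hessian is $O(n^2)$ if $\theta\le1/n$. Its gradient in $(v^j,\eta_j)$ is $O(n\theta^j)$.

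There is $P=n^{O(1)}$, independent of the labels, $M$ and $\theta$, that bounds the first two derivatives of $h$ and of each map $(\tau_j,w^j)\mapsto\tau_{j+1}$. Choose $C_1$ so that $\theta\le(nP)^{-4}$. With derivatives taken in $v$,
$$\|\nabla\tau_{j+1}\|\le P(\|\nabla\tau_j\|+\theta^{-j}),\qquad\|\nabla^2\tau_{j+1}\|\le P(\|\nabla\tau_j\|+\theta^{-j})^2+P\|\nabla^2\tau_j\|.$$
Induction bounds these by $2P\theta^{-j}$ and $5P\theta^{-2j}$. Hence
$$\|\mathrm D\eta_j\|\le2P^2\theta,\qquad\theta^j\|\mathrm D^2\eta_j\|\le9P^3\theta^2.$$
Substituting $\eta=\eta(v)$ leaves the Hessian of $\Psi$ between $-O(1/n)$ and $O(n^2)$. Only the clocks $\tau_j$ with $j>p$ depend on pair $p$, so the gradient in that pair remains $O(n\theta^p)$.

The second derivatives of the maps $\pi_p$ contribute a block diagonal term of norm $O(n/R)=O(1/n)$. The Hessian of $F$ therefore lies between $1/2$ and $O(n^2)$.

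Since $\|w^{p'}\|\le1+2R\theta^{-M}$, we have $|z_p|=O(nR\theta^M)\le\mu$. At $Z$, every $w^j$ equals $e$. Then (5.2) gives $\nabla\Psi=-Z$, so $\nabla F(Z)=0$. ∎

### 5.2. Information revealed by the queries

Let $Q$ act by independent Haar orthogonal matrices $Q_p$ on the blocks, and by the identity on the remainder. The random objective is $f(x)=2F(Qx)$.

Fix a first-order operator and $Y\in\{X,X_1,\dots,X_M\}$. Run the operator from $Q^\top Y$. Let $x_1,\dots,x_H$ be its first $H$ queries, filling any unused positions with its output. Write $v(t)=v(Qx_t)$ and $\nabla_t=\nabla\Psi(v(t))$. Define $w^j(t)$ and $\tau_j(t)$ accordingly.

**Lemma 5.2.** If $D\ge n^{C_2M}$, then with probability at least $0.99$, for all $t\le H$ and all $p$,
$$\operatorname{dist}\Big(v(t)^{[p]},\ \operatorname{span}\{Y^{[p]},\nabla_1^{[p]},\dots,\nabla_{t-1}^{[p]}\}\Big)\le\nu\theta^{2M}/\sqrt S.\tag{5.3}$$

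**Proof.** Fix $p$. Condition on the labels, the algorithm's random choices, and the other rotations. Reveal $Q_p^\top Y^{[p]}$, and then, at each time, $Q_px_t^{[p]}$ followed by $Q_p^\top\nabla_t^{[p]}$. Each vector to which we apply $Q_p$ or $Q_p^\top$ is determined by the preceding history. Because $\pi_p$ is radial, the revealed vectors determine the oracle answers.

By invariance of Haar measure, $Q_p$ is conditionally uniform among orthogonal maps consistent with this history. Consider the component of $Q_px_t^{[p]}$ orthogonal to $Y^{[p]}$ and to all $Q_px_s^{[p]}$ and $\nabla_s^{[p]}$ with $s<t$. If it is nonzero, its direction $\xi_t$ is uniform in a subspace of dimension at least $D-2H\ge D/2$. Otherwise set $\xi_t=0$.

Thus $\mathbb E\|\mathsf P\xi_t\|^2\le4mS/D$. With probability at least $1-1/(100M)$,
$$\sum_t\|\mathsf P\xi_t\|^2\le\delta^2:=400MHmS/D.$$

Write $\pi_p(Q_px_t^{[p]})=a+\xi$, with $a$ in the span in (5.3) and $\xi\in\operatorname{span}\{\xi_s:s\le t\}$. The nonzero $\xi_s$ are orthonormal, so $\|\mathsf P\xi\|\le\delta\|\xi\|$. Since $a\in\mathcal E^2$, we also have $\|\xi-\mathsf P\xi\|\le2R$. For $\delta\le1/2$ these give $\|\mathsf P\xi\|\le4R\delta$. Choose the integer $C_2$ large enough and take a union bound over $p$. ∎

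Call time $t$ *fresh for $j$* if $\operatorname{dist}_G(\tau_j(t),\tau_j(s))>2$ for all $s<t$. A cell of $\chi_{j\ell}$ is *touched* at time $t$ if it meets the cube of half-width $\nu$ around the argument of $\chi_{j\ell}$.

**Lemma 5.3.** With probability at least $0.99$, the following holds for all $t\le H$ and $j\le2M$. If the argument of some $\chi_{j\ell}$ at time $t$ has no critical coordinate and lies in a previously untouched cell, then $t$ is fresh for $j+1$.

**Proof.** Condition on $Q$ and the algorithm's random choices. Reveal labels as their cells are touched, in lexicographic order of $(t,j)$. These labels determine the oracle answers.

When the hypothesis holds, choose the least such $\ell$ and reveal its label last. That label enters $\tau_{j+1}(t)$ with coefficient one, so the clock is conditionally uniform modulo $G$. Freshness fails with probability at most $4H/G$. The total failure probability is at most $8MH^2/G<0.01$. ∎

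A coordinate $(i,\ell)$ of level $j$ is *exposed at time $t$* if its reading was critical for $\ell$ at an earlier time. A *profile* of $w^j(t)$ is a vector $u\in\mathbb R^I$ such that
$$w^j(t)=\sum_iu_ie_i+(\text{a vector on exposed coordinates})+(\text{an error of norm}\le\nu/\sqrt S).$$
Every unexposed reading of index $i$ is then within $\nu$ of $u_i$.

**Lemma 5.4.** Assume (5.3). At each level and each time $t\le H$:

(i) A profile exists, and at most one new copy of each index becomes exposed.

(ii) Every profile satisfies $|\bar w_i-u_i|\le n^{-8}(U+2)$ for all $i$.

(iii) Every active piece of $J$ belongs to an exposed coordinate.

Moreover, each level $j$ has a copy $\ell_j$ such that no argument of $\chi_{j\ell_j}$ is critical at any time $t\le H$.

**Proof.** We prove (i)–(iii) by induction, together with the following claim: the level's component of $\nabla_t$ is spanned by the $e_i$ and the coordinates exposed at time $t+1$.

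The claim at earlier times and (5.3) give a profile. Unexposed readings of one index differ by at most $2\nu$, so at most one of them is critical. This proves (i).

At most $H$ copies of each index are exposed. Averaging the readings gives
$$|\bar w_i-u_i|\le\nu+H\|w\|_\infty/\sqrt S+H|u_i|/S.$$
Now (5.1) and $|u_i|\le|\bar w_i|+|\bar w_i-u_i|$ give (ii).

An unexposed coordinate therefore has $|w_{i\ell}|\le2(U+2)/\sqrt S$. An active piece of $J$ has $|w_{i\ell}|>U+1-3\mu\ge(U+2)/3$. This proves (iii). The claim at time $t$ follows from (5.2), since the clock terms lie on critical coordinates.

At most $mH$ copies ever have a critical reading. At each time, $\tau_j$ is critical for at most one copy. Since $(m+1)H<S$, some copy avoids both. ∎

### 5.3. Progress along the chains

In this subsection $Y=X$, and the events of Lemmas 5.2 and 5.3 hold.

Set $k_j(1)=1$. Let $k_j(t+1)=k_j(t)+1$ if a piece of link $k_j(t)+1$ is active at level $j$ at time $t$. Otherwise leave $k_j$ unchanged. The *known indices* are
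$$\mathcal K_j(t)=\{\text{links }1,\dots,k_j(t)\}\cup\{\text{gates }g:\operatorname{dist}_G(g,\tau_j(s))<1\text{ for some }s<t\}.$$
There are at most $2H$ known gates, so
$$\sum_{i\in\mathcal K_j(t)}\sigma_i^{-2}\le2\cdot10^{-4}.\tag{5.4}$$

A pair is *intact at time $t$* if $k_j(t)<n$ at both of its levels. For a profile $u$ put
$$\beta(u)=u_0-2\sum_{i\ne0}u_i/\sigma_i.$$
This functional equals one on the coefficient vector of $e$ and vanishes on that of every $a_i$.

**Lemma 5.5.** If pair $p$ is intact at time $t$, its levels have profiles $u^p,u^{p'}$ with the following properties.

(i) Each $u^j$ is supported on $\{0\}\cup\mathcal K_j(t)$, and $\beta(u^p)+\beta(u^{p'})=1$.

(ii) $|\beta(u^j)-1|\le1.01\|w^j(t)-e\|+0.001$.

(iii) If $k_j$ increases from $k$ at time $t$, then $|\sigma_ku^j_k|\ge\gamma$ and $|\sigma_gu^j_g|\ge0.01$, where $g$ is a gate nearest to $\tau_j(t)$.

**Proof.** Let $\mathcal V(t)\subset\mathcal E^2$ be spanned by $X^{[p]}$ and, at each of the two levels, by the known $a_i$ and the exposed coordinates. We show inductively that $\nabla_t^{[p]}\in\mathcal V(t+1)$.

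By the earlier inclusions and (5.3), $v(t)^{[p]}$ is within $\nu\theta^{2M}/\sqrt S$ of a vector in $\mathcal V(t)$. Let $b_0$ be the coefficient of $X^{[p]}$ in an expansion of that vector. The expansion gives profiles with $\beta(u^p)=b_0$ and $\beta(u^{p'})=1-b_0$. This is (i).

Fix one of the levels, drop its superscript, and let $\tilde u_i=u_i-\mathbf 1_{\{i=0\}}$. Restricting $w-e$ to unexposed coordinates gives
$$\sqrt{1-H/S}\,\|\tilde u\|\le\|w-e\|+\nu.$$
By (5.4) and Cauchy–Schwarz, $|\beta(u)-1|\le1.001\|\tilde u\|$. This proves (ii). Since $\|w^p\|\le2R$, parts (i) and (ii) give $|\beta(u)-1|\le3R$ at both levels.

Next suppose that some active piece belongs neither to $J$ nor to a known index. Put
$$\Delta=|\bar w_0-1|,\qquad\epsilon=n^{-6}(U+2),\qquad k=k_j(t).$$
By Lemma 5.4(ii), $|\bar w_0-u_0|$ and all $\sigma_i|\bar w_i-u_i|$ are at most $\epsilon$. In particular, $|\sigma_i\bar w_i|\le\epsilon$ for unknown indices. The value of the active piece then gives
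$$U\le2\Delta+\epsilon+0.31,\qquad\text{and hence}\qquad\epsilon\le3n^{-6}(\Delta+1).$$
By (5.1), $|\sigma_iu_i|\le4\Delta+2\epsilon+0.33$ for every $i\ne0$. Using (5.4),
$$|\bar w_0-\beta(u)|\le2\epsilon+0.002(\Delta+1)\le0.003(\Delta+1).\tag{5.5}$$
Thus $\Delta=O(R)$, and $\epsilon=O(n^{-4})\le\gamma/10$.

Link $k+1$ exists and is unknown, so $U\ge2\Delta-\epsilon-3\mu$. Every active piece therefore has value greater than $2\Delta-0.007$. We now check the pieces in turn.

- The piece $\bar w_0-2$ has value at most $\Delta-1$, so it is inactive.
- A gate outside $\mathcal K_j(t+1)$ has value at most $2\Delta+\epsilon-0.02$, so it is inactive.
- A link beyond $k+1$ lies at least $3\gamma-2\epsilon>\gamma$ below link $k+1$ of the same sign, so it is inactive.
- If the exit piece is active, then $0.301+\Delta>2\Delta-0.007$. Hence $\Delta<0.31$, and (5.5) gives $\beta(u)>2/3$.
- If link $k+1$ is active, comparison with link $k$ of the same sign gives $|\sigma_ku_k|\ge2\gamma-2\epsilon$. Comparison with the nearest gate, which has $h_g=0.02$, gives $|\sigma_gu_g|\ge0.02-3\mu-2\epsilon$. This proves (iii).

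So in all cases, each active piece is an exit piece, has index in $\mathcal K_j(t+1)$, or belongs to an exposed coordinate. By (i), the two exit pieces cannot both be active.

Now use (5.2). If $\lambda=0$, it lies in $\mathcal V(t+1)$. If $\lambda>0$, the exit piece at level $p'$ is inactive. Then (5.2) equals $-\lambda X^{[p]}$ plus a vector of $\mathcal V(t+1)$. The clock terms also lie in $\mathcal V(t+1)$, which completes the induction. ∎

The next result shows that the chains cannot be explored in parallel.

**Proposition 5.6.** At least $0.98M$ pairs are intact at time $H$.

**Proof.** If $t$ is fresh for $j$, the argument of $\chi_{j\ell_j}$ lies in a previously untouched cell. By Lemma 5.3, $t$ is fresh for $j+1$. Hence, for each $t$, there is at most one $j$ such that $t$ is fresh for $j+1$ but not for $j$. In that case say that $t$ is *spent on level $j$*.

Suppose $k_j$ increases from $k$ at a time $t$ when its pair is intact. Let $t_0\le t$ be the first time at which the argument of $\chi_{j\ell_j}$ lies in the same cell as at time $t$. Then $t_0$ is fresh for $j+1$.

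Between these two times, $\tau_j$ differs by at most $r$. Copy $\ell_j$ is never exposed, so the profiles from Lemma 5.5 differ by at most $r+2\nu\le2r$ in each coordinate. Let $g$ be the gate in Lemma 5.5(iii). For large $n$ we have $2r\sigma_k<\gamma$ and $2r\sigma_g<0.01$. Thus the profile at time $t_0$ is nonzero at both $k$ and $g$, and both indices belong to $\mathcal K_j(t_0)$.

Since $g$ is known, an earlier clock value is within $1+\frac12+r<2$ of $\tau_j(t_0)$ modulo $G$. So $t_0$ is spent on level $j$. Since $k$ is known, $k_j(t_0)=k$. Different values of $k$ therefore give different times $t_0$.

A pair that ceases to be intact thus has at least $n-1$ times spent on its levels. There are at most $H/(n-1)\le M/50$ such pairs. ∎

### 5.4. Proofs of the Main Results

#### 5.4.1. Proof of Theorem 3.1

Compose $\lceil1/(1-\alpha)\rceil$ independent copies of the operator. Contraction coefficients multiply under composition, and (2.1) keeps $B$ finite. It is enough to prove $K\ge c\,\Gamma(d,\kappa)$ when $\alpha=1/2$.

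Take
$$n=\big\lfloor\sqrt{\kappa/C_0}\big\rfloor,\qquad M=\min\Big\{n,\Big\lfloor\frac{\log d}{(C_2+1)\log n}\Big\rfloor\Big\}.$$
Then $M\ge1$, $D\ge n^{C_2M}$ and $H\ge c\,\Gamma(d,\kappa)$. The random objective belongs to $\mathcal F_{d,\kappa}$. Suppose, for a contradiction, that $K\le H/100$.

For $a>0$ let $f_a=a^2f(\cdot/a)$. The operator $x\mapsto a^{-1}\hat T_{f_a}(ax)$ has the same cost and contraction coefficient, and its concentration constant is $B/a$. We may therefore assume $B\le\theta^{M+1}$.

Each starting point $Y$ is within $2\theta^{M+1}$ of $Z$. By (2.1) and Markov's inequality, the output is within $\theta^M/100$ of $x^*=Q^\top Z$ with probability at least $0.99$. The soft projections act as the identity there. Also with probability at least $0.99$, fewer than $H$ queries are made, so $x_H$ is the output.

Let $\mathsf P_{p'}$ be the orthogonal projection onto level $p'$ within block $p$, and define
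$$\varphi_p(x)=\min\{1,\ \theta^{-p'}\|\mathsf P_{p'}Qx\|\}.$$
This function is $\theta^{-p'}$-Lipschitz, and $\|X-X_p\|=\theta^{p'}$. Assumption 2.2(i), averaged over $f$, gives
$$\mathbb E\varphi_p\big(\hat T_f(Q^\top X)\big)-\mathbb E\varphi_p\big(\hat T_f(Q^\top X_p)\big)\le\tfrac12.\tag{5.6}$$

*The run from $X$.* With probability at least $0.96$, the two events above and those of Lemmas 5.2 and 5.3 all hold. Then $\|w^p(H)-e\|\le0.01$ for every $p\le M$. For an intact pair, Lemma 5.5 gives
$$|\beta(u^{p'})-1|=|\beta(u^p)|\ge0.98,\qquad\text{and hence}\qquad\|w^{p'}(H)-e\|\ge0.96.$$
So $\varphi_p\ge0.96$ at the output. By Proposition 5.6, the first term of (5.6), averaged over $p$, is at least $0.96\cdot0.98\cdot0.96>0.9$.

*The run from $X_p$.* Assume (5.3). We claim that every $\nabla_t$ vanishes at level $p'$. The starting point vanishes there, so the claim at earlier times gives $\|w^{p'}(t)-e\|\le\nu/\sqrt S$. Only the exit piece is active at that level, and the second component of (5.2) is zero. All its readings are within $\nu$ of integers, so the clock terms vanish there too. This proves the claim by induction.

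With probability at least $0.97$, the output therefore has $\varphi_p\le\nu$. The second term of (5.6) is at most $0.04$.

Averaging (5.6) over $p$ now gives $0.86\le1/2$, a contradiction. Hence $K>H/100$. ∎

#### 5.4.2. Proof of Theorem 3.2

Put $\varrho(x)=\|\nabla f(x)\|/\kappa$. This function is $1$-Lipschitz and satisfies $\varrho(x)\le\|x-x^*\|\le\kappa\varrho(x)$. If $\varrho(x)=0$, return $x$.

Otherwise, draw $\omega_1,\dots,\omega_5$ independently and uniformly from $[0,1)^{d+1}$, independently of $\hat A$. For $k\in[5]$ define a mesh $h_k$ and a rounded point $z_k$ by
$$h_k=2^{\lfloor\log_2\varrho(x)+\omega_{k0}\rfloor},\qquad z_{ki}=h_k\lfloor x_i/h_k+\omega_{ki}\rfloor\quad(i\in[d]).$$
Let $\psi_k(x)$ be the least distance to $\mathbb Z$ among the $d+1$ numbers inside these floors. With $\eta=3\sqrt d\,\varepsilon$, return
$$\hat T_f(x)=\frac{\eta x+\sum_k\psi_k(x)\hat A_f(z_k)}{\eta+\sum_k\psi_k(x)}.$$
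The shifts and the random choices of $\hat A$ are shared by all inputs.

We have $\varrho/2\le h_k\le2\varrho$, so $\|z_k-x^*\|\le3\sqrt d\,\|x-x^*\|$. The function $\psi_k$ vanishes wherever $h_k$ or $z_k$ jumps, and its pointwise Lipschitz constant is at most $2/\varrho$. Away from $x^*$, the point $z_k$ takes finitely many values locally. Hence $\hat T_f$ is locally Lipschitz there.

Fix $x\ne x^*$ and put
$$\psi=\max_k\psi_k(x),\qquad \Xi=\eta\|x-x^*\|+\sum_k\|\hat A_f(z_k)-x^*\|.$$
Minkowski's inequality gives $\mathbb E[\Xi^2\mid\omega]\le36\eta^2\|x-x^*\|^2$.

Write $\hat T_f(x)-x^*$ over the same denominator. Its numerator has norm at most $\Xi$ and, almost surely, pointwise Lipschitz constant at most $2\Xi/\varrho$. The denominator is at least $\psi$ and has pointwise Lipschitz constant at most $10/\varrho$. Therefore
$$\|\hat T_f(x)-x^*\|\le\frac\Xi\psi,\qquad\operatorname{lip}\hat T_f(x)\le\frac{12\,\Xi}{\varrho\,\psi^2}.\tag{5.7}$$

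Each number inside a floor is uniform modulo one, and the five shifts are independent. Thus $\mathbb P(\psi\le t)\le(4dt)^5$, and
$$\mathbb E\psi^{-4}\le\int_0^\infty\min\{1,(4d)^5s^{-5/4}\}\,ds=5(4d)^4.$$
It follows that $\mathbb E(\operatorname{lip}\hat T_f(x))^2\le C\kappa^2d^5\varepsilon^2$.

If the segment $[x,x']$ avoids $x^*$, integrate along it and apply Cauchy–Schwarz and Fubini to obtain the theorem. The first bound in (5.7) gives the same estimate when one endpoint is $x^*$. If $x^*$ lies inside the segment, split the segment there and use the triangle inequality in $L^2$. ∎

## 6. Discussions and Open Problems

Contracting two runs toward each other is harder than moving one run toward the minimizer. Randomization reduces the extra cost to a factor $\log d$. When $\log d\ge\sqrt\kappa\log\kappa$, no algorithm and no coupling improves on gradient descent by more than a constant factor. Two logarithmic gaps remain.

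**Open Problem 6.1.** In intermediate dimensions, the bounds of Corollary 3.3 differ by at most a factor of order $\log\kappa$. The loss arises because consecutive levels differ in scale by a power of $\kappa$. Is $\min\{\kappa,\sqrt\kappa\log d\}$ the exact order?

**Open Problem 6.2.** Does contraction by a small factor $\alpha$ require $\Omega(\kappa\log(1/\alpha))$ queries in sufficiently high dimension, for randomized algorithms under arbitrary couplings? This would remove the factor $\log(4\Lambda)$ from the dimension-free form of Corollary 3.4.
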